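# Average slopes in high-dimensional panel data models: minimax rates and the limits of bias correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the average slope of one predictor in a panel with $N$ units, $T$ periods and $m>T$ predictors. Each unit has its own slope vector with at most $s$ nonzero entries, the slopes may depend on the predictors, and the errors are normal. For any distribution of the predictors, we give a finite-sample lower bound that applies to every estimator and decreases only like $(\log N)^{-1/2}$.

We then obtain the minimax rate when the predictors are independent standard normal variables plus a component driven by strong unobserved factors. Suppose that $s$, the error variance and the number of factors are known, and that $T^{1+\gamma}\le m\le T^A$, $T^{1/2+\gamma}\le N\le T^A$ and $s^2\log(eN)\le T^{1-\gamma}$ for constants $\gamma,A>0$. The minimax rate for the population average is then

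$$\frac1{\sqrt N}+\frac sT\log\Big(e+\frac m{Ns^2}\Big).$$

Thus a large cross section removes the logarithm from the regularization bias, but no method removes the term $s/T$. Without factors and with $Ns^2\ge T$, we also study uniformly valid confidence intervals for the sample average. Even when the nonzero slopes are large enough for consistent selection, their optimal length is of order $(s\log m)^{1/2}N^{-1/4}T^{-3/4}$, against $(NT)^{-1/2}$ for the oracle.

**Key words:** factor models, heterogeneous coefficients, incidental parameters, mean group estimation, minimax rate, sparsity

## 1 Introduction

Sparse panel data models allow each cross-sectional unit to respond to its own small subset of a long list of predictors. Ando and Bai (2018) study the model

$$y_i=X_i\beta_i+F\lambda_i+\varepsilon_i,\qquad i=1,\dots,N, \tag{1}$$

where $y_i$ is $T\times1$, $X_i$ is a $T\times m$ matrix of predictors, $\beta_i$ is sparse, $F$ is a $T\times r$ matrix of unobserved factors, and $\lambda_i$ contains the loadings. They propose criteria for selecting the predictors of each unit and the number of factors. Their theory requires $m$ to grow much more slowly than $T$. They suggest that $m$ may in fact exceed $T$, and leave that case open.

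A main reason for fitting (1) to many units is to learn how a predictor affects them on average, as with the average exposure of stock returns to the oil price. Following Pesaran and Smith (1995) and Pesaran (2006), we consider

$$b=E[\beta_{i1}]\qquad\text{and}\qquad \bar b=\frac1N\sum_{i=1}^N\beta_{i1}.$$

If the factors and the relevant predictors were known, averaging the unit-level least squares estimates would give errors of order $N^{-1/2}$ for $b$ and $(NT)^{-1/2}$ for $\bar b$. We ask how much of this precision remains when $m>T$ and the relevant predictors are unknown.

Three lines of work bear on the question. The first treats the slopes as fixed effects that may depend on the predictors. Chamberlain (1992) and Arellano and Bonhomme (2012) cover $m<T$, and Graham and Powell (2012) cover the irregular case $m=T$. When $m>T$, the average is in general not identified without a further restriction. Sparsity restores identification.

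The second concerns incidental parameters (Neyman and Scott, 1948). Estimating a few parameters per unit typically leaves a bias of order $1/T$ that does not average out. In smooth models this bias can be reduced to order $1/T^2$ or smaller (Hahn and Newey, 2004; Dhaene and Jochmans, 2015; Bonhomme et al., 2024). One might expect the same for regularization bias.

The third concerns a single sparse regression. The debiased Lasso has a remainder of order $s\log m/T$ (Zhang and Zhang, 2014; van de Geer et al., 2014). Cai and Guo (2017) show that this order is unavoidable when the design covariance is unknown. Their bound does not tell us whether the remainder can be traded for variance, which would disappear on averaging over units. Averages of debiased estimators have been studied when all units share one slope vector (Lee et al., 2017). Recent work treats a common slope under high-dimensional and interactive confounding (Chen et al., 2026), and the whole coefficient matrix under partial sharing (Li and Li, 2026). We know of no minimax result for the average of unrestricted sparse slopes.

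Our first contribution is to show that regularization bias cannot be corrected like ordinary incidental parameter bias. Theorem 1 gives a lower bound for any distribution of the predictors, under normal errors. Theorem 2 gives the exact minimax rate, including its logarithmic factors, under the normal design and growth conditions of Section 2. A new estimator attains this rate even though the factors are unobserved and enter the predictors. If $m\ge T^{1+\gamma}$ and $N$ is at most a power of $T$, the worst-case error of every estimator is at least of order $s/T$.

Our second contribution concerns what consistent selection delivers for inference. Theorem 3 treats the same design without factors. When the nonzero slopes are well separated from zero, $\bar b$ can be estimated at the oracle rate. However, once $Ns^2\ge T$, the best uniformly valid interval at such models shrinks only like $N^{-1/4}$.

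Several tools are borrowed. Lower bounds by moment matching are due to Lepski et al. (1999) and Cai and Low (2011). Unbiased estimation of trigonometric functions of a normal mean is used by Jin (2008) and Carpentier and Verzelen (2021). Thresholds below the universal level are used for sparse functionals by Collier et al. (2017). The argument for intervals follows Low (1997), and estimating the omitted signal from residuals follows Nickl and van de Geer (2013). The main new step is to match the first moment through a linear dependence among the predictors, and the higher moments one predictor at a time. This hides a shift in the average slope while keeping every unit exactly sparse.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_0$ for the number of nonzero entries. The $k$th column of $X$ is $X^{(k)}$, the $k$th coordinate vector is $e_k$, and $L=\log m$. The variable $Z$ is standard normal, and $\mathrm{He}_j$ is the Hermite polynomial with $E\,\mathrm{He}_j(Z)^2=j!$. Limits are taken as $T\to\infty$. Estimators may be randomized.

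Section 2 gives the assumptions and the estimator. Sections 3 and 4 treat estimation and confidence intervals, and Section 5 concludes. All proofs are in the appendix.

## 2 High-dimensional panel data model

### 2.1 Assumptions

Fix an integer $r\ge0$ and constants $K\ge\max(1,r)$, $A\ge2$ and $\gamma\in(0,1/4]$.

**Assumption A1: Common factors.** The matrix $F$ is nonrandom and $F'F=TI_r$.

**Assumption A2: Factor loadings.** We have $\|\lambda_i\|\le K$, and $E[\lambda_i\lambda_i']-K^{-1}I_r$ is positive semidefinite.

**Assumption A3: Error terms.** The $\varepsilon_i$ are independent $N(0,I_T)$ vectors, independent of all other variables.

**Assumption A4: Predictors.** We have $X_i=V_i+F\Gamma_i$. The entries of $V_i$ are independent standard normal variables, and every column of the $r\times m$ matrix $\Gamma_i$ has norm at most $K$.

**Assumption A5: Slopes and sampling.** We have $\beta_i\in\mathcal B=\{\beta:\|\beta\|_0\le s,\ \|\beta\|\le1\}$, where $s\ge1$. The tuples $(V_i,\Gamma_i,\beta_i,\lambda_i)$ are independent and identically distributed over $i$.

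**Assumption A6: Dimensions of the panel.** We have $T\le m\le T^A$ and $s^2\log(eN)\le T^{1-\gamma}$. If $r\ge1$, then also $N\ge T^{1/2+\gamma}$.

Let $\mathcal P$ be the set of distributions satisfying A1–A5 for given $N,T,m,s$.

**Remark 1** The dependence among $V_i,\Gamma_i,\beta_i$ and $\lambda_i$ within a unit is unrestricted. Slopes and loadings are therefore fixed effects, and the predictors are endogenous with respect to the factor structure. Assumptions A3 and A4 are favorable to the researcher, and the lower bounds carry over to any larger class. They also persist if any independent noise is added to the errors. Under A6, $s\log m=o(\sqrt T)$, which is the usual condition for inference on a single unit. The difficulty we find is therefore specific to averages.

### 2.2 Estimation procedure

A debiased estimate of $\beta_{i1}$ has a remainder that is a linear combination of the errors in the other slopes. We estimate this remainder with nonlinear functions $\varphi_h$. The expectation $E\varphi_h(u+Z)$ is within a multiple of $h$ of $u$, but is very flat at $u=0$, so that the many irrelevant predictors contribute little.

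Fix an integer $Q$. Let $a_1,\dots,a_Q$ solve the Vandermonde system $\sum_la_ll^{2j-1}=1\{j=1\}$, $j=1,\dots,Q$. Let $\chi_0,\dots,\chi_{Q-1}$ be bounded functions with $E[\chi_j(Z)\mathrm{He}_l(Z)]=1\{j=l\}$ for $j,l<Q$. Suitable polynomials multiplied by the indicator of $[-1,1]$ have this property. Define

$$
\varphi_h(u)=
\begin{cases}
u-h\sum_{l=1}^Qa_l\,e^{l^2/(2h^2)}\sin(lu/h),&0<h\le1,\\[4pt]
u1\{|u|>h\}-\sum_{j<Q}E\big[Z1\{|Z|>h\}\mathrm{He}_j(Z)\big]\chi_j(u),&h>1.
\end{cases}
\tag{2}
$$

With constants $C_0$ and $C_1$ to be chosen, put

$$\rho=C_0\sqrt{L/T},\qquad \omega=\log\Big(1+\frac m{Ns^2}\Big)+\sqrt{\frac{\log m}{\log(Nm)}}. \tag{3}$$

**Estimation algorithm**

*Step 1.* If $r=0$, set $M=I_T$. Otherwise split the units into two halves. On $n=\min(\lfloor N/2\rfloor,T^3)$ units of one half, minimize $\sum_i\|y_i-X_i\beta_i-F\lambda_i\|^2$ over $\beta_i\in\mathcal B$, $F$ and $\lambda_i$. Call the resulting slopes $\tilde\beta_i$. Let $M$ project onto the orthogonal complement of the $r$ leading left singular vectors of the matrix with columns $y_i-X_i\tilde\beta_i$. Use this $M$ for the units in the other half, and then exchange the halves.

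*Step 2.* For unit $i$, suppress the index $i$ and put $n_k=\|MX^{(k)}\|$, $x_k=MX^{(k)}/n_k$ and $x=(x_1,\dots,x_m)$. Call the unit *regular* if all $n_k$ lie in $[\sqrt T/2,2\sqrt T]$ and $|x_k'x_l|\le\rho$ for all $k\ne l$. If it is not regular, set $\hat\beta_{i1}=0$ and skip Steps 3 and 4.

*Step 3.* Draw an independent $z\sim N(0,I_T)$ and form $y^\pm=M(y\pm z)/\sqrt2$. In the coordinates $\theta_k=n_k\beta_k/\sqrt2$, let $\hat\theta$ minimize $\|y^+-x\theta\|$ over $\beta\in\mathcal B$.

*Step 4.* Put $U_k=x_k'(y^--x\hat\theta)$, $c_k=x_k'x_1$ and $h_k=C_1\omega/(1+\sqrt T|c_k|)$. Set

$$\hat\beta_{i1}=\frac{\sqrt2}{n_1}\Big\{\hat\theta_1+U_1-\sum_{k\ge2}c_k\varphi_{h_k}(U_k)\Big\}. \tag{4}$$

*Step 5.* Report $\hat b=N^{-1}\sum_i\hat\beta_{i1}$.

**Remark 2** Step 1 is a constrained version of the estimator of Ando and Bai (2018). Step 3 uses the standard device of splitting a normal observation into two independent ones (Nemirovski, 2000). Without the sum over $k$, (4) is an ordinary debiased estimator. The procedure uses $s$, $r$ and the error variance, and we make no claim about its computational cost.

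## 3 Main result 1: the minimax rate for the average slope

We begin with a bound that places no restriction on the predictors. For a $T\times m$ matrix $X$, let $\kappa(X)$ be the largest $\kappa\in[0,1]$ such that

$$\kappa X^{(1)}+\sum_{k\ge2}w_kX^{(k)}=0\quad\text{for some }w\text{ with }\|w\|_1\le1.$$

As a normalization, set $\kappa(X)=0$ if some column has norm above $2\sqrt T$. Subject to this normalization, $\kappa(X)>0$ whenever the first predictor lies in the span of the others. This is the generic situation when $m>T$.

**Theorem 1** *Let $N,T,m,s\ge1$ and $F$ be arbitrary. Let $(X_i,\lambda_i)$ be independent draws from any distribution, and suppose that A3 holds. Put $J=\lceil\log(Ns^2)\rceil+1$. There are two conditional distributions of $\beta_i$ given $X_i$, both satisfying $\|\beta_i\|_0\le s$ and $\|\beta_i\|_1\le s\sqrt{J/T}$, such that every estimator $\tilde b$ has*

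$$P\Big(|\tilde b-b|\ge\frac{s\,E\kappa(X_i)}{24\sqrt{TJ}}\Big)\ge\frac14$$

*under at least one of them. This holds even if $F$ and the $\lambda_i$ are observed.*

The mechanism is simple. A population in which each unit has a few small slopes on the other predictors can offset, on average, a change in the first slope. The two populations then differ only in higher moments, and these can be matched up to order $J$.

Theorem 1 includes nonrandom predictors that are common to all units. For fixed $T$, $E\kappa(X_i)>0$ and slopes of unrestricted size, it rules out any rate faster than $(\log N)^{-1/2}$.

**Remark 3** There is a sharp change near $m=T$. Take $r=0$ and the design in A4. If $m\le(1-\gamma)T$, the mean group least squares estimator is unbiased for $\bar b$, with mean squared error $1/\{N(T-m-1)\}$. If $m\ge(1+\gamma)T+2$ and A6 holds, Theorem 1 and Lemma 2 in the appendix give a lower bound of order $s/\{T\sqrt{\log(eNs)}\}$ for $b$.

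The next theorem identifies the exact rate.

**Theorem 2** *Suppose that A1–A6 hold, and let $\omega$ be given by (3).*

*(a) There are constants $C_0,Q,C_1$ such that, uniformly over $\mathcal P$,*

$$\hat b-\bar b=O_p\Big(\frac1{\sqrt{NT}}+\frac{s\omega}T+\frac{1\{r\ge1\}}N\Big).$$

*(b) If also $m\ge T^{1+\gamma}$, there is $c>0$ such that, for large $T$ and every estimator $\tilde b$,*

$$\sup_{P\in\mathcal P}P\Big(|\tilde b-\bar b|\ge\frac c{\sqrt{NT}}+\frac{cs\omega}T\Big)\ge\frac15,\qquad
\sup_{P\in\mathcal P}P\Big(|\tilde b-b|\ge\frac c{\sqrt N}+\frac{cs\omega}T\Big)\ge\frac15.$$

*Consequently, when $m\ge T^{1+\gamma}$, the minimax rate for $b$ is $N^{-1/2}+s\omega/T$. If in addition $r=0$ or $Ns\ge T$, the minimax rate for $\bar b$ is $(NT)^{-1/2}+s\omega/T$.*

The term $s\omega/T$ passes through three regimes.

| Size of the cross section | Order of $s\omega/T$ |
|---|---|
| $Ns^2\le m^{1-\gamma}$ | $s\log m/T$ |
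| $Ns^2\ge m$ and $N\le T^A$ | $s/T$ |
| $N\ge T^A$ | $(s/T)\sqrt{\log m/\log N}$ |

In the first regime the familiar remainder of the debiased Lasso is optimal. In the second, its logarithm can be removed. In the third, halving the rate requires raising $N$ to the fourth power. Under the conditions of part (b), a uniformly $\sqrt N$-consistent estimator of $b$ exists if and only if $Ns^2\omega^2=O(T^2)$. No analytical, jackknife or bootstrap correction can enlarge this range.

**Remark 4** Under A4, the dependence between slopes and predictors is essential. If $r=0$ and $\beta_i$ is independent of $X_i$, then $(NT)^{-1}\sum_iy_i'X_i^{(1)}$ estimates $\bar b$ with mean squared error at most $3/(NT)$ for every $m$. Allowing such dependence thus leaves the rate unchanged when $m\le(1-\gamma)T$, but adds $s\omega/T$ when $m\ge T^{1+\gamma}$.

## 4 Main result 2: confidence intervals when selection is consistent

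The distributions used in the lower bounds have small nonzero slopes. One may hope to verify from the data that such slopes are absent, and then report the oracle interval. This section determines how far that is possible when $r=0$.

Call $P\in\mathcal P$ *separated* if every nonzero $\beta_{ik}$ has absolute value at least $C_2\sqrt{sL/T}$, for a sufficiently large constant $C_2$. For separated distributions and $N\le T^A$, thresholding the estimate in Step 3 selects the correct predictors for all units with probability tending to one.

Fix $\alpha\in(0,1/4)$. An interval is *honest* if it contains $\bar b$ with probability at least $1-\alpha$ under every $P\in\mathcal P$. Put

$$\ell=\frac{\sqrt{s\log m}}{N^{1/4}T^{3/4}}=\Big(\frac1{\sqrt{NT}}\cdot\frac{s\log m}T\Big)^{1/2}.$$

**Theorem 3** *Suppose that A1–A6 hold with $r=0$, $m\ge T^{1+\gamma}$ and $T/s^2\le N\le T^A$. The following statements hold for large $T$.*

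*(a) There is $c>0$ such that every honest interval has length at least $c\ell$ with probability at least $1/3$, under every $P\in\mathcal P$ for which $\|\beta_i\|_0\le s/2$ and $\|\beta_i\|\le1/2$ almost surely.*

*(b) There is an honest interval such that, uniformly over separated distributions, its length is $O_p(\ell)$ and its center is $\bar b+O_p((NT)^{-1/2})$.*

Part (a) holds at each such distribution, including the separated ones. The optimal length is the geometric mean of the oracle standard error and the debiased Lasso remainder. It exceeds the oracle length by the diverging factor $(Ns^2L^2/T)^{1/4}$.

**Remark 5** Theorem 3 does not contradict selection consistency results such as that of Ando and Bai (2018). It measures, for panel averages, the lack of uniformity emphasized by Leeb and Pötscher (2005). The cross section does help, because many omitted small slopes raise the pooled residual variance. That evidence is too weak to justify the oracle interval.

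## 5 Conclusion

With more predictors than periods, sparse heterogeneous slopes create an incidental parameter problem that cannot be corrected to higher order. Under normal errors and designs, we obtained the exact minimax rate for the average slope, allowing unobserved factors. Without factors, we also obtained the optimal length of honest intervals at models where selection is consistent.

Some questions remain. The upper bounds use A3 and A4 and require $s$ and $r$. For $(1+\gamma)T+2\le m<T^{1+\gamma}$, our bounds for $b$ agree only up to powers of $\log T$. We have not determined whether the term $1/N$ in Theorem 2(a) is needed, nor extended Theorem 3 to unobserved factors.

## Appendix

Except in Lemma 1 and the proof of Theorem 1, $T$ is taken to be large. The constants $c,C>0$ may change from line to line and do not depend on $N,T,m,s$ or $P$.

Let $H^2=\int(\sqrt p-\sqrt{p'})^2$ denote squared Hellinger distance. The distance $H$ is a metric, bounds total variation, and does not increase under convolution. Also, $H^2$ is subadditive over independent observations. If two distributions of the sample have $H^2\le1/4$, every test between them errs with probability at least $1/4$ under one of them.

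### A.1 Proof of Theorem 1

**Lemma 1** *Let $x=(x_1,\dots,x_m)$ be a $T\times m$ matrix. Suppose that $\kappa\in[0,1]$, $\|w\|_1\le1$ and $\kappa x_1+\sum_{k\ge2}w_kx_k=0$. Define the tensors*

$$\Xi_j=\kappa^jx_1^{\otimes j}+\sum_{k\ge2}|w_k|\,(\operatorname{sgn}(w_k)x_k)^{\otimes j}.$$

*For every $a>0$ and all integers $J,s\ge1$, there is a random vector $\theta$ with*

$$\|\theta\|_0\le s,\qquad\|\theta\|_1\le sa,\qquad E\theta_1=\frac{s\kappa a}{4J},\qquad\operatorname{var}(\theta_1)\le s\kappa^2a^2,$$

*such that, for an independent $\varepsilon\sim N(0,I_T)$,*

$$H^2(x\theta+\varepsilon,\,-x\theta+\varepsilon)\le\frac{s^2}8\sum_{j>J}\frac{a^{2j}\|\Xi_j\|^2}{j!}. \tag{5}$$

*If $J=1$, the same bound holds for $H^2(x\theta+\varepsilon,\varepsilon)$.*

*Proof.* Bernstein's inequality gives $|p'(0)|\le J\sup_{[-1,1]}|p|$ for polynomials of degree at most $J$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\eta$ on $[-1,1]$, of total mass $|\eta|([-1,1])\le1$, with $\int t^jd\eta=J^{-1}1\{j=1\}$ for $j\le J$. Reflect its negative part about zero, add it to the positive part, and put any remaining mass at zero. This gives a probability measure with the same odd moments. After scaling, we have a random variable $\xi\in[-a,a]$ with $E\xi=a/J$ and $E\xi^j=0$ for odd $j$ with $3\le j\le J$.

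Independently of $\xi$, let $\zeta$ equal $\kappa\xi e_1$ with probability $1/4$, equal $\operatorname{sgn}(w_k)\xi e_k$ with probability $|w_k|/4$ for $k\ge2$, and equal zero otherwise. Then

$$E(x\zeta)^{\otimes j}=\tfrac14E[\xi^j]\,\Xi_j\quad(j\ge1),\qquad\Xi_1=0.$$

Let $\theta$ be the sum of $s$ independent copies of $\zeta$. The statements on its size and moments follow.

For a bounded random vector $\mu$, the density of $\mu+\varepsilon$ relative to $N(0,I_T)$ is $f_\mu(y)=E\exp(y'\mu-\|\mu\|^2/2)$. For fixed $\mu$ and $\nu$, the two exponentials have inner product $e^{\mu'\nu}$ in $L_2(N(0,I_T))$. Expanding this exponential gives

$$E\{f_\mu(\varepsilon)-f_\nu(\varepsilon)\}^2=\sum_{j\ge1}\frac{\|E\mu^{\otimes j}-E\nu^{\otimes j}\|^2}{j!}.$$

Take $\mu=x\zeta$ and $\nu=-x\zeta$. Both densities are at least $1/2$, because $P(\zeta=0)\ge1/2$. Hence $H^2$ is at most half of this sum. The terms with $j$ even or $j\le J$ vanish, and the other terms are at most $a^{2j}\|\Xi_j\|^2/(4\,j!)$. This proves (5) for $s=1$. If $J=1$, the choice $\nu=0$ is handled in the same way.

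For general $s$, change the $s$ summands one at a time. Each change costs at most the Hellinger distance for $s=1$, because the other summands act by convolution. The triangle inequality completes the proof. ∎

To prove Theorem 1, apply Lemma 1 conditionally on $X_i$, with $x=X_i/\sqrt T$, $\kappa=\kappa(X_i)$, the admissible $w$ of smallest Euclidean norm, and $a=\sqrt J/6$. Take $\theta=0$ when $\kappa(X_i)=0$. The two distributions are $\beta_i=\pm\theta/\sqrt T$. They give $b=\pm sE\kappa(X_i)/(24\sqrt{TJ})$.

Since $\|\Xi_j\|\le2^{j+1}$ and $j!\ge(j/e)^j$, the two distributions of $(X_i,\lambda_i,y_i)_{i\le N}$ satisfy

$$H^2\le\frac{Ns^2}2\sum_{j>J}\frac{(J/9)^j}{j!}\le\frac{Ns^2}2\sum_{j>J}e^{-j}\le\frac14. \tag{6}$$

An estimator with error smaller than $|b|$ identifies the sign of $b$. The theorem follows. ∎

### A.2 Proof of Theorem 2(b)

The next lemma is a version of the quotient property of Gaussian matrices (see Wojtaszczyk, 2010), with additional control of $\|w\|$.

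**Lemma 2** *Let $x=V_i/\sqrt T$ and $(1+\gamma)T\le m'\le m-1$, with $m\le T^A$. Put $\kappa=c\sqrt{\log(em/m')/T}$ for a small constant $c$. With probability tending to one, $\|x_k\|\le2$ and $|x_k'x_l|\le\rho$ for all $k\neq l$, and there is a $w$ with*

$$\kappa x_1+\sum_{k\ge2}w_kx_k=0,\qquad\|w\|_1\le1,\qquad\|w\|^2\le1/m'.$$

*If $m'=2T$, we may also require $\sum_{k,l}|w_k||w_l|(x_k'x_l)^2\le C/T$.*

*Proof.* The first two bounds follow from normal tail bounds when $C_0$ is large. Put $u=x_1/\|x_1\|$ and write $V_i^{(k)}=g_ku+G_k$ with $G_k\perp u$, for $k\ge2$. Let $I$ index the $m'$ largest $|g_k|$. Put $g=(g_k)_{k\in I}$ and $G=(G_k)_{k\in I}$.

By Chebyshev's inequality, with probability tending to one at least $m'/4$ of the $|g_k|$ exceed the upper $m'/\{2(m-1)\}$ quantile of $|Z|$. Thus $\|g\|^2\ge cm'\log(em/m')$.

Given $u$ and the $g_k$, the kernel of $G$ is a uniformly distributed subspace of $\mathbb R^I$ of dimension $m'-T+1$. Let $\Pi$ project onto it. The ratio $\|\Pi g\|^2/\|g\|^2$ has a beta distribution with mean at least $\gamma/2$ and vanishing variance. It therefore exceeds $\gamma/4$ with probability tending to one.

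For $t\in[0,1]$, the vector $w=-t\,\Pi g/(\sqrt{m'}\|\Pi g\|)$, extended by zero outside $I$, satisfies both norm bounds. Moreover,

$$\sum_kw_kx_k=-\frac{t\|\Pi g\|}{\sqrt{m'T}\,\|x_1\|}\,x_1.$$

If $c$ is small, we can choose $t$ so that the coefficient is $-\kappa$.

Finally, let $m'=2T$. With probability tending to one, $\max_k|g_k|\le C\sqrt L$ and $\|G\|_{\rm op}\le C\sqrt T$. For $k\in I$,

$$\sum_{l\in I}(x_k'x_l)^2\le2T^{-2}\big(m'\max_lg_l^4+\|G\|_{\rm op}^4\big)\le C.$$

The quadratic form in the lemma is therefore at most $C\|w\|^2$. ∎

For Theorem 2(b), take $\Gamma_i=0$, and let $\lambda_i$ be independent of all other variables and uniform on $\{\pm e_1,\dots,\pm e_r\}$. It suffices to obtain each term of the rate separately.

The alternatives $\beta_i=\pm c(NT)^{-1/2}e_1$ give the term $(NT)^{-1/2}$. The alternatives in which $\beta_i\in\{e_1,-e_1\}$ and $P(\beta_i=e_1)=1/2\pm cN^{-1/2}$ give the term $N^{-1/2}$ for $b$. In both cases $H^2\le1/4$ for small $c$. If $Ns^2\le T/L^2$, then $s\omega/T\le C(NT)^{-1/2}$ and we are done. Assume from now on that $Ns^2>T/L^2$.

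We use Lemma 1 on the event in Lemma 2, set $\theta=0$ off that event, and take $\beta_i=\pm\theta/\sqrt T$. In both constructions below, $sa/\sqrt T\to0$ by A6, so $\beta_i\in\mathcal B$.

*The second term of $\omega$.* Take $m'=2T$, with $J$ and $a$ as in the proof of Theorem 1. Then (6) holds. Since $m\ge T^{1+\gamma}$, we have $\kappa\ge c\sqrt{L/T}$, and so

$$|b|\ge c\,\frac sT\sqrt{\frac L{\log(Nm)}}.$$

*The first term of $\omega$.* Put $R=m/(Ns^2)$. If $R\le256$, the first term is at most a constant times the second. This is immediate when $N\le m^2$, and follows from $R\le N^{-1/2}$ otherwise.

Let $R>256$, and take

$$m'=\lceil m/\sqrt R\rceil,\qquad J=\lceil3A\rceil,\qquad a=\tfrac14\sqrt{\log R}.$$

Then $2T\le m'\le m-1$, $\kappa\le\rho$ and $\rho^J\le1/m$. For $j>J$,

$$\|\Xi_j\|^2\le2(4\kappa^2)^j+2(4^j\|w\|^2+\rho^j)\le6\cdot4^j/m'. \tag{7}$$

By (5), the full sample has $H^2\le(Ns^2/m')e^{4a^2}\le R^{-1/4}\le1/4$. Also,

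$$|b|\ge cs\kappa a/\sqrt T\ge c(s/T)\log R.$$

This proves the bound for $b$. In both constructions,

$$\operatorname{var}(\bar b)/b^2\le CJ^2/(Ns)+o(1)\to0.$$

Hence $\bar b/b\to1$ in probability under both alternatives, and the same testing argument proves the bound for $\bar b$. ∎

### A.3 Proof of Theorem 2(a)

**Lemma 3** *Put $\psi_h(u)=E\varphi_h(u+Z)$ and $\underline h=\min(h,1)$. There is a constant $C_Q$, depending only on $Q$, for which the following hold.*

*(i) For all $u$, $|\psi_h(u)-u|\le C_Qh$ and $\operatorname{var}\varphi_h(u+Z)\le C_Q(h^2+e^{C_Q/h^2})$.*

*(ii) For $|u|\le1$, $\operatorname{var}\varphi_h(u+Z)\le C_Q\exp(C_Q/h^2-h^2/8)$.*

*(iii) For $|u|\le\underline h$ and $0\le j\le Q$, $|\psi_h^{(j)}(u)|\le C_Q\,\underline h^{-j}(|u|/\underline h)^{Q-j}$.*

*Proof.* Let $h\le1$. Since $E\sin\{t(u+Z)\}=e^{-t^2/2}\sin(tu)$, we have $\psi_h(u)=hf(u/h)$ with $f(v)=v-\sum_la_l\sin(lv)$. The function $f(v)-v$ is bounded, and $f$ vanishes to order $2Q+1$ at zero. Also, $|\varphi_h(u)-u|\le Ce^{Q^2/(2h^2)}$. All three statements follow.

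Let $h>1$. The coefficients of the $\chi_j$ in (2) are $O(e^{-h^2/4})$. Hence $|\varphi_h(u)-u|\le Ch$, which gives (i), and the normal tail bound gives (ii). For (iii), use the identity

$$\psi_h^{(j)}(u)=E[\varphi_h(u+Z)\mathrm{He}_j(Z)]. \tag{8}$$

It vanishes at $u=0$ for $j<Q$ by construction, and it is bounded for $j=Q$ and $|u|\le1$. Taylor's theorem gives the result. ∎

**Lemma 4** *Let $r\ge1$ and $\tau=\sqrt{T/n}+sL/\sqrt T$. Then $\|MF\|\le C\tau$ with probability tending to one, uniformly over $\mathcal P$.*

*Proof.* Sums run over the $n$ units used in Step 1. Let $\mathcal E$ be their $T\times n$ error matrix and $\Lambda$ their $n\times r$ loading matrix. We use standard bounds for normal vectors and matrices (Vershynin, 2018, Chapters 4 and 5). Since $T^{1/2}\le n\le T^3$, with probability tending to one we have $\Lambda'\Lambda\succeq cnI_r$ and

$$\|\mathcal E\|_{\rm op}\le C(\sqrt n+\sqrt T),\qquad\|\mathcal E\mathcal E'-nI\|_{\rm op}\le C(\sqrt{nT}+T),\qquad\|\mathcal E\Lambda\|\le C\sqrt{nT}.$$

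Likewise, for all $n$ units, the entries of $V_i'V_i-TI$ and $V_i'\varepsilon_i$ are at most $C\sqrt{TL}$ in absolute value. In particular, $\|V_i\Delta\|^2\ge T\|\Delta\|^2/2$ whenever $\|\Delta\|_0\le2s$.

Put $\Delta_i=\beta_i-\tilde\beta_i$, and let $D$ have columns $V_i\Delta_i$. We first show that, with probability tending to one,

$$\|D\|_{\rm op}^2\le C\Big(sL\sum_i\|\Delta_i\|^2+T\Big). \tag{9}$$

For $v\in\mathbb R^T$, let $p_i(v)$ be the Euclidean norm of the $2s$ largest absolute entries of $V_i'v$. For a fixed unit vector $v$, Gaussian concentration gives $P(p_i(v)>t_0+t)\le n^{-1}e^{-t^2/2}$ for $t\ge0$, where $t_0=C\sqrt{sL}$. Thus $E\exp\{(p_i(v)-t_0)_+^2/4\}\le1+1/n$. It follows that

$$\sum_i(p_i(v)-t_0)_+^2\le12T$$

except with probability $e^{1-3T}$.

Apply this to a $1/2$-net of the sphere with at most $5^T$ points. The set of $v$ satisfying the inequality is convex, so it then contains the ball of radius $1/2$. Hence $\sum_i(p_i(v)-2t_0)_+^2\le48T$ for every unit vector $v$. Now (9) follows from $\|D'v\|^2\le\sum_i\|\Delta_i\|^2p_i(v)^2$ and $\|\Delta_i\|\le2$.

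The true mean matrix minus the fitted one is $D+D_0$, where $D_0$ has rank at most $2r$. The least squares inequality $\|D+D_0+\mathcal E\|^2\le\|\mathcal E\|^2$ gives

$$\|D\|^2+\|D_0\|^2\le C\sqrt{nsL}\,\|D\|+C(\|\mathcal E\|_{\rm op}+\|D\|_{\rm op})\|D_0\|.$$

Using (9) with $\|\Delta_i\|\le2$, we obtain $\|D\|^2\le C(nsL+T)$. Therefore $\sum_i\|\Delta_i\|^2\le C(nsL/T+1)$. A second use of (9) gives $\|D\|_{\rm op}\le C\sqrt n\,\tau$.

The matrix with columns $y_i-X_i\tilde\beta_i$ is $Y_*=F\Lambda_*'+D+\mathcal E$, where $\Lambda_*$ has rows $(\lambda_i+\Gamma_i\Delta_i)'$. We have

$$\|\Lambda_*-\Lambda\|^2\le Cs\sum_i\|\Delta_i\|^2\le C(ns^2L/T+s).$$

This is both $o(n)$ and $O(n\tau^2)$. Hence $F\Lambda_*'\Lambda_*F'$ has $r$ eigenvalues of at least $cnT$, and $\|(D+\mathcal E)\Lambda_*\|\le Cn\tau$. Combining the bounds gives

$$\|Y_*Y_*'-nI-F\Lambda_*'\Lambda_*F'\|_{\rm op}\le Cn\tau\sqrt T.$$

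By the Davis–Kahan theorem, the sine of the largest angle between the two leading eigenspaces is at most a constant times the ratio of this perturbation to the eigenvalue gap. That ratio is $O(\tau/\sqrt T)$. Since $\|F\|=\sqrt{rT}$, the lemma follows. ∎

We now prove Theorem 2(a). It suffices to treat one half of the units, conditionally on the other half and on $\|MF\|\le C\tau$. These units are then independent. If $r=0$, treat all units together and set $\tau=0$.

Drop the index $i$, and put $h_*=\{\log(Nm)\}^{-1/2}$. By A6,

$$h_*\ge\sqrt{L/T},\qquad\omega\ge\sqrt L\,h_*\ge L/\sqrt T,\qquad\tau\sqrt L+\tau^2=o(\sqrt T).$$

Write $d=MF\lambda/\sqrt2$ and $\varepsilon^\pm=(\varepsilon\pm z)/\sqrt2$. Then $y^\pm=x\theta+d+M\varepsilon^\pm$, where $\varepsilon^+$ and $\varepsilon^-$ are independent standard normal vectors. Let $\mathcal F$ be generated by $M$, $(V,\Gamma,\beta,\lambda)$ and $\varepsilon^+$, and put $\delta=\theta-\hat\theta$. Given $\mathcal F$, the $U_k$ are jointly normal with covariances $x_k'x_l$ and means

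$$u_k=\delta_k+\sum_{l\ne k}x_k'x_l\,\delta_l+x_k'd.$$

For a regular unit,

$$\frac{n_1}{\sqrt2}(\hat\beta_1-\beta_1)=x_1'\varepsilon^-+x_1'd+B-W, \tag{10}$$

where

$$B=\sum_{k\ge2}c_k\{\delta_k-\psi_{h_k}(u_k)\},\qquad W=\sum_{k\ge2}c_k\{\varphi_{h_k}(U_k)-\psi_{h_k}(u_k)\}.$$

Set the four terms on the right of (10) to zero for a unit that is not regular.

**Part 1: a likely event.** Let $\mathcal G\in\mathcal F$ be the event that the unit is regular and

$$\|V^{(1)}\|\le2\sqrt T,\qquad\max_k\|F'MV^{(k)}\|\le C\tau\sqrt L,\qquad\max_k|x_k'\varepsilon^+|\le C\sqrt L.$$

Normal tail bounds give $P(\mathcal G^c)\le m^{-10A}$ for large $C_0$ and $C$. On $\mathcal G$,

$$\max_k|x_k'd|\le C(\tau\sqrt L+\tau^2)/\sqrt T=o(1).$$

The least squares inequality in Step 3 and $2s\rho\le1/2$ give $\|\delta\|^2/2\le\|x\delta\|^2\le C\sqrt L\|\delta\|_1$. Since $\|\delta\|_0\le2s$,

$$\|\delta\|\le C\sqrt{sL},\qquad\|\delta\|_1\le Cs\sqrt L. \tag{11}$$

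It follows that, on $\mathcal G$,

$$\max_k|u_k-\delta_k|\le T^{-\gamma/3}h_*. \tag{12}$$

Indeed, $\rho\|\delta\|_1/h_*\le CL^{3/2}T^{-\gamma/2}$. If $N\le2T^3$, then $|x_k'd|\le CT^{-\gamma}$ and $h_*\ge cL^{-1/2}$. If $N>2T^3$, then $\tau\le CsL/\sqrt T$, so $|x_k'd|$ obeys the same bound as $\rho\|\delta\|_1$.

**Part 2: the constants.** Put $q=\lceil3A\rceil$, so that $m\rho^q\le1$. Choose $Q>q$ with $\gamma(Q-q)/3>q/2+3A$. For a regular unit, $h_k\ge C_1h_*/(2C_0)$. We can therefore take $C_1$ so large that

$$h_k\ge h_*,\qquad e^{C_Q/h_k^2}\le(Nm)^{\gamma/(4A)}. \tag{13}$$

Let $S$ be the support of $\delta$. By (12) and Lemma 3(iii), on $\mathcal G$,

$$|\psi_{h_k}^{(j)}(u_k)|\le m^{-3}\qquad(k\notin S,\ 0\le j<q). \tag{14}$$

**Part 3: bias.** On $\mathcal G$, each $k\in S$ contributes at most $C|c_k|h_k\le C\omega/\sqrt T$ to $|B|$, by (12) and Lemma 3(i). The other indices contribute at most $m^{-2}$ in total, by (14).

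For any regular unit, $|\delta_k|+|u_k|\le C\sqrt T$, and so $|B|\le Cm^2$. Hence

$$E|B|\le Cs\omega/\sqrt T. \tag{15}$$

For a regular unit we also have $|x_1'd|\le C(\|F'MV^{(1)}\|+\tau^2)/\sqrt T$. Therefore

$$E|x_1'd|\le\frac{C(\tau+\tau^2)}{\sqrt T}\le C\Big(\frac1{\sqrt N}+\frac{1\{r\ge1\}\sqrt T}N+\frac{s\omega}{\sqrt T}\Big). \tag{16}$$

**Part 4: variance.** We show that

$$EW^2\le C(1+Ns^2\omega^2/T). \tag{17}$$

By Lemma 3(i) and (13), $E[W^2\mid\mathcal F]\le Cm^3N$ always. The contribution of $\mathcal G^c$ is thus within (17). On $\mathcal G$, write $W=W_1+W_0$, where $W_1$ collects the indices in $S$.

Minkowski's inequality and Lemma 3(i) give

$$E[W_1^2\mid\mathcal F]\le C\frac{s^2\omega^2}T+C\frac{s^2L}T(Nm)^{\gamma/(4A)}.$$

The last term is $O(1)$ if $N\le m$, and $O(Ns^2\omega^2/T)$ if $N>m$.

For $W_0$, the Hermite expansion and (8) give

$$E[W_0^2\mid\mathcal F]=\sum_{j\ge1}\frac1{j!}\sum_{k,l\notin S\cup\{1\}}c_kc_l\,\psi_{h_k}^{(j)}(u_k)\psi_{h_l}^{(j)}(u_l)\,(x_k'x_l)^j.$$

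By (14), the terms with $j<q$ total at most $Cm^{-4}$. For $j\ge q$, the matrix with entries $(x_k'x_l)^j$ has operator norm at most $1+m\rho^q\le2$. Put $g_k=1+\sqrt T|c_k|$. Lemma 3(ii) then gives

$$E[W_0^2\mid\mathcal F]\le Cm^{-4}+\frac CT\sum_{k\ge2}g_k^2\exp\Big\{\frac{C_Qg_k^2}{(C_1\omega)^2}-\frac{(C_1\omega)^2}{8g_k^2}\Big\}. \tag{18}$$

If $N>m^3$, then by (13) the sum is at most $CmL(Nm)^{\gamma/(4A)}\le CN\omega^2$, as required.

If $N\le m^3$, then $\omega\ge1/2$. On $\mathcal G$,

$$g_k\le2+4|V^{(k)\prime}MV^{(1)}|/\sqrt T.$$

Conditioning on $V^{(1)}$ shows that $E[e^{c_0g_k^2}1_{\mathcal G}]\le C$ for $c_0=1/300$. For large $C_1$, the $k$th summand in (18) is at most

$$C\exp\Big\{c_0g_k^2-\frac{c_0g_k^2}2-\frac{(C_1\omega)^2}{8g_k^2}\Big\}\le C\exp\Big\{c_0g_k^2-\frac{\sqrt{c_0}\,C_1\omega}2\Big\}\le Ce^{c_0g_k^2}e^{-\omega}.$$

Since $e^{-\omega}\le Ns^2/m$, the sum has expectation at most $CNs^2$ on $\mathcal G$. This proves (17).

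**Part 5: averaging.** In (10), $x_1'\varepsilon^--W$ has mean zero given $\mathcal F$, and $n_1\ge\sqrt T/2$. A unit that is not regular has error at most one. By independence across units, the expected absolute error of the average is at most

$$\frac C{\sqrt T}\Big\{E|B|+E|x_1'd|+\sqrt{\frac{1+EW^2}N}\Big\}+m^{-10A}.$$

Part (a) follows from (15)–(17).

For the final statements of the theorem, note that $\bar b-b=O_p(N^{-1/2})$. Also, $1/N\le(NT)^{-1/2}$ if $N\ge T$, while $1/N\le Cs\omega/T$ if $T/s\le N<T$. ∎

### A.4 Proof of Theorem 3

*(a)* Apply Lemma 2 with $m'=2T$. On its event, apply Lemma 1 with $J=1$, with $\lceil s/2\rceil$ in place of $s$, and with

$$a=c\{T/(Ns^2)\}^{1/4}\le1.$$

Draw $\theta_i$ from the resulting distribution, independently of $\beta_i$ given $X_i$. Set $\theta_i=0$ off that event. Let $P'$ be the distribution obtained from $P$ by replacing $\beta_i$ with $\beta_i+\theta_i/\sqrt T$. Then $P'\in\mathcal P$.

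We have $\|\Xi_j\|^2\le C4^j/T$ for all $j\ge2$. For $j=2$, this follows from the last statement of Lemma 2. For $j\ge3$, it follows from the first inequality in (7) and $\rho^3\le1/T$.

Consider the joint distribution of $(X_i,\beta_i,y_i)_{i\le N}$, where $\beta_i$ denotes the original slope in both cases. By Lemma 1, its versions under $P$ and $P'$ satisfy

$$H^2\le CNs^2a^4/T\le1/64$$

when $c$ is small.

Let $\bar b$ continue to denote the average of the original slopes. The target under $P'$ exceeds it by $(N\sqrt T)^{-1}\sum_i\theta_{i1}$. This quantity has mean at least $cs\kappa a/\sqrt T$, which is at least $2c'\ell$ for some $c'>0$. The ratio of its variance to its squared mean is at most $C/(Ns)+o(1)\to0$.

Under $P'$, the upper endpoint of an honest interval is therefore at least $\bar b+c'\ell$ with probability at least $1-\alpha-o(1)$. Under $P$, the same event has probability at least $7/8-\alpha-o(1)$. Under $P$, the lower endpoint is at most $\bar b$ with probability at least $1-\alpha$. Both events occur with probability at least $7/8-2\alpha-o(1)\ge1/3$.

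*(b)* Run Steps 2 and 3 with $M=I_T$. Since $N\le T^A$, the event $\mathcal G$ holds for all units with probability tending to one, uniformly over $\mathcal P$. Report $[-1,1]$ if some unit is not regular.

Let $S_i$ consist of the index $1$ and the support of $\hat\theta_i$. Regress $y_i^-$ on the columns of $x$ in $S_i$, and multiply the first coefficient by $\sqrt2/n_1$. Let $\check b$ be the average of these estimates. With $\mathrm{RSS}_i$ denoting the residual sum of squares, put

$$\hat v=\frac1N\sum_i\{\mathrm{RSS}_i-(T-|S_i|)\}.$$

The interval is

$$\check b\ \pm\ C_\alpha\Big\{\frac1{\sqrt{NT}}+\frac{\sqrt{sL}}T\Big(\hat v_++\sqrt{T/N}\Big)^{1/2}\Big\}. \tag{19}$$

Condition on all predictors, slopes and $\varepsilon_i^+$. Let $\theta_i^o$ be the part of $\theta_i$ outside $S_i$. Let $v_i$ be the squared distance of $x\theta_i$ from the span of the selected columns, and put $\bar v=N^{-1}\sum_iv_i$.

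Since $2s\rho\le1/2$, every Gram matrix of at most $2s+1$ columns has eigenvalues of at least $1/2$, and the rows of its inverse have $\ell_1$ norm at most $2$. Hence $v_i\ge\|\theta_i^o\|^2/2$. The first regression coefficient has variance at most $2$, and its bias is at most

$$2\rho\|\theta_i^o\|_1\le C\rho\sqrt{sv_i}.$$

Thus $\check b$ has conditional variance at most $C/(NT)$, and conditional bias for $\bar b$ at most $C\sqrt{sL\bar v}/T$.

Each $\mathrm{RSS}_i$ is noncentral chi-squared. So $\hat v$ has conditional mean $\bar v$ and variance at most $(2T+4\bar v)/N$. By Chebyshev's inequality, with probability at least $1-\alpha/3$,

$$\bar v\le2\hat v_++C\sqrt{T/N},$$

where $C$ depends on $\alpha$. A second use of Chebyshev's inequality, applied to $\check b$, shows that (19) is honest for large $C_\alpha$ and $T$.

For a separated distribution with $C_2$ large, the nonzero entries of $\theta_i$ exceed twice the first bound in (11). Thresholding at that bound recovers every support, and in particular $\theta_i^o=0$ for all $i$. Then $\bar v=0$ and $\hat v=O_p(\sqrt{T/N})$, while $\check b-\bar b=O_p((NT)^{-1/2})$. Since $Ns^2\ge T$ implies $(NT)^{-1/2}\le\ell$, the length of (19) is $O_p(\ell)$. ∎
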